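\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{When updating passivity outweighs self-interaction:\\
sharp worst-case sensitivity of the weak-selection\\ cooperation threshold on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a lattice, self-interaction helps cooperation more than an equal amount of updating passivity harms it. We ask which effect is stronger on an arbitrary connected undirected graph with individual weights, for death-birth updating with averaged payoffs under weak selection. If the graph has $N$ vertices and degrees between $k$ and $\Delta$, we prove that passivity at most $\eps\le1/2$ shifts the critical cost-to-benefit ratio by $O\big(k^{-1}\min\{1,\eps\sqrt{\log N\log(2\Delta/k)}\}\big)$. We construct unweighted graphs that attain this order in both directions, provided that $k\ge3$, $\Delta\ge3k$, and $k$ and $1/\eps$ are at most a small power of $N$. Consequently, the minimum degree above which uniform self-interaction $\eps$ beats every passivity profile bounded by $\eps$ is of order $\log N$. On suitable large graphs, self-loops of any fixed small size multiply the critical benefit-to-cost ratio by a positive power of $N$, even if every agent interacts with itself exactly as much as it learns from itself. The same upper and lower bounds hold for relative errors in the edge weights of the classic loopless model. The instability also occurs at bounded degree, and in the prisoner's dilemma, stag-hunt, and snowdrift games.
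\end{abstract}

\noindent\textbf{Highlights}
\begin{itemize}\itemsep0pt
\item Exact weak-selection condition for individual self-interaction and passivity on undirected graphs
\item Matching upper and lower bounds for the worst-case effect of passivity
\item Uniform self-interaction beats all smaller passivity at minimum degree of order $\log N$
\item Passivity or edge-weight errors of order $1/\log N$ can reverse the favored strategy
\end{itemize}

\section{Introduction}
Under weak selection, the ability of a network to support cooperation is summarized by one number, the critical benefit-to-cost ratio $(b/c)^\star$. For death-birth updating it is close to the degree on large sparse regular graphs~\cite{ohtsuki,chen}, and on any weighted graph it can be computed from the meeting times of two random walks~\cite{allen17,mcavoy}. This number is now used to compare empirical networks and to assess behavioral mechanisms~\cite{review}. Two of the simplest mechanisms are self-loops. A loop on the interaction graph lets an agent play against its own strategy, which helps cooperators. A loop on the learning graph makes the agent reluctant to change, which on lattices harms them~\cite{wang23}.

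Wang, Zhu and Szolnoki~\cite{wzs} asked which of the two effects dominates. On transitive graphs with common weights they derived the threshold, found that self-interaction wins on the square lattice when the weights are equal, and left arbitrary networks open. Zeng, Feng and Szolnoki~\cite{zeng} then solved regular graphs, stars and two modified stars with degree-dependent loops, and noted that a loop on the hub of a star is harmful. It is also known that the threshold responds to individual updating rates~\cite{meng} and to a few added edges~\cite{fotouhi}. These results do not say how large the effect of a given small amount of passivity can be. Behind this lies a basic question about the theory itself: if each imitation rate is known up to a small relative error, is the threshold known approximately? General perturbation bounds for Markov chains~\cite{ocinneide} lose a factor proportional to the number of states, which is $N^2$ for a pair of walkers.

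Here we determine the worst-case answer up to a constant factor. Uniform self-interaction acts linearly on every network. Passivity has an additional effect, because it changes the place where two ancestral lineages meet. This effect is amplified by a factor of order at most $\log N$, and at most $\sqrt{\log N}$ if the degrees are bounded (Theorem~\ref{th:upper}). Both orders are attained on specially constructed unweighted graphs (Theorem~\ref{th:lower}). Hence the threshold is not continuous in the imitation rates uniformly in the population size, and the conflict between the two loops is decided at a minimum degree of order $\log N$ (Corollary~\ref{cor}). Three ideas are borrowed from other areas. Benjamini~\cite{benjamini} showed that bounded changes of conductances can move the harmonic measure of one walker on a tree, and this was used for mixing times in Refs.~\cite{ding,hermon}. Our upper bound controls gradients by entropy, in the spirit of Ref.~\cite{bdky}. Our lower bound uses a correlation argument of the kind known as fingerprinting in differential privacy~\cite{buv,dwork}.

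\section{Model}\label{sec:model}
The population occupies a connected simple graph with vertex set $V$, size $N\ge3$, and degrees $d_i$. Edges have weight $a_{ij}=a_{ji}=1$, except when we study errors in the weights, in which case $1\le a_{ij}\le2$. For non-adjacent pairs $a_{ij}=0$. Let $a_i=\sum_ja_{ij}$, $p_{ij}=a_{ij}/a_i$ and $P=(p_{ij})$. Agent $i$ has a self-interaction weight $v_i\in[0,1]$ and a passivity $w_i\in[0,1)$. The interaction and learning graphs are the stochastic matrices
\begin{equation}
Q=\diag(v)+\diag(1-v)P,\qquad R=\diag(w)+\diag(1-w)P .
\end{equation}
The model of Ref.~\cite{wzs} has a transitive graph, $v_i\equiv w_I$ and $w_i\equiv w_R$.

Let $s_i=1$ for a cooperator and $s_i=0$ for a defector. In the donation game with benefit $b>0$ and cost $c$, the payoff vector is $u=-cs+bQs$, and the fitness is $F_i=\exp(\delta u_i)$. In an elementary step, a uniformly chosen agent $i$ adopts the strategy of $j$ with probability $R_{ij}F_j/\sum_lR_{il}F_l$. Initially, $N_C$ cooperators are placed uniformly at random, where $0<N_C<N$, and $\rho_C$ is their fixation probability. Weak selection means $\delta\to0^+$ on a fixed graph.

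Throughout, $C$ and $c_0$ denote large and small positive absolute constants, and logarithms are natural.

\section{Theoretical analysis}
We first fix the random walk notation. A \emph{network} is a finite connected graph with conductances $a_{ij}$ and vertex masses $m_i>0$. Its walk jumps from $i$ to $j$ at rate $a_{ij}/m_i$, has generator $\cL$, and is reversible with respect to $\pi_i=m_i/m(V)$. The learning graph is the network with
\begin{equation}
m_i=a_i/(1-w_i),\qquad \cL=R-I .
\end{equation}
Thus passivity increases masses and leaves conductances unchanged.

Two independent walkers form a chain on pairs $z=(i,j)$, with generator $\cL_2$ and stationary law $M=\pi\otimes\pi$. Its conductances are $J_{zz'}=M_z\cL_2(z,z')$, and its Dirichlet form is $\cE(\phi,\psi)=\sum_{\{z,z'\}}J_{zz'}\nabla\phi\nabla\psi=-M(\phi\,\cL_2\psi)$, where $\nabla\phi=\phi_{z'}-\phi_z$. Let $\tau_{ij}$ be the mean meeting time, with $\tau_{ii}=0$, and let $\tau_{\max},\tau_{\min}$ be its extreme values over $i\ne j$. The \emph{meeting law} $\nu$ is the law of the first meeting place when the pair starts from $M$. We also regard it as a measure on the diagonal. By reversibility, the mean time spent at $z$ before meeting is $M_z\tau_z$. Dynkin's formula therefore gives, for every function $\phi$ on pairs,
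\begin{equation}\label{eq:green}
\nu(\phi)-M(\phi)=M(\tau\,\cL_2\phi),\qquad\text{that is,}\qquad \nu_z=M_z\big(1+\cL_2\tau(z)\big).
\end{equation}
For a reversible chain in continuous time, $\tau_{\max}$ is at most the largest mean hitting time of one walker~\cite[Proposition~14.5]{af}. If all conductances are at least one, the commute time identity then yields
\begin{equation}\label{eq:tmax}
\tau_{\max}\le m(V)\cdot\text{diameter}.
\end{equation}

\subsection{The condition for cooperation success}
We start with the standard first-order expansion~\cite{chen,allen17,mcavoy}. In one step, $\sum_i\pi_is_i$ changes on average by $\frac\delta N\sum_i\pi_is_i(Ys)_i+O(\delta^2)$, where $Y=(I-R^2)(bQ-cI)$. Since $Y\one=0$, the sum equals $-\sum_{i,j}\pi_iY_{ij}s_i(1-s_j)$. Under neutral drift in continuous time, tracing back two lineages shows that the expected time integral of $s_i(1-s_j)$ is $\tau_{ij}N_C(N-N_C)/[N(N-1)]$. The mean occupation times of the transient states are smooth in $\delta$. Summing over the steps before fixation, we obtain
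\begin{equation}\label{eq:rho}
\rho_C=\frac{N_C}{N}+\frac{N_C(N-N_C)}{2N(N-1)}\,(b\beta-c\alpha)\,\delta+O(\delta^2),
\end{equation}
where, with $S_{ij}=2\tau_{ij}\pi_j$,
\begin{equation}\label{eq:ab}
\alpha=-\tr[(I-R^2)S]=2\sum_{i,j}\pi_i(R^2)_{ij}\tau_{ij},\qquad \beta=-\tr[(I-R^2)QS].
\end{equation}
Some vertex has two neighbors, so $\alpha>0$. The first-order term is thus positive, and cooperation is favored, when
\[
c/b<\gamma:=\beta/\alpha .
\]
We work with this critical cost-to-benefit ratio, which is always finite. If $\gamma>0$, then $(b/c)^\star=1/\gamma$. We write $\gamma_0$ for its value on the same graph with unit edge weights and $v=w=0$.

To evaluate the traces, put
\[
A=I-R,\qquad \Lambda_i=\frac{1-v_i}{1-w_i},\qquad \omega_j=\frac{\nu_j}{\pi_j},\qquad r_j=\sum_ip_{ij}p_{ji},\qquad
K_{ij}=2\int_0^\infty(Ae^{-tA})_{ij}(Ae^{-tA})_{ji}\,dt .
\]

\begin{theorem}\label{th:formula}
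In the model of Section~\ref{sec:model}, $\alpha=\sum_j\omega_j(1+w_j)-2$ and $\beta=\sum_j\omega_jg_j-2$, where
\begin{equation}\label{eq:g}
g_j=v_j(1+w_j)+(1-w_j)\sum_i(1-v_i)p_{ij}p_{ji}+2\sum_{i\ne j}K_{ij}(\Lambda_j-\Lambda_i).
\end{equation}
Moreover, $K_{ij}\ge0$ and $\sum_{i\ne j}K_{ij}\le r_j$.
\end{theorem}

\begin{proof}
Let $\Omega=\diag(\omega)$ and $\Lambda=\diag(\Lambda_i)$. The matrices $A$ and $S$ are self-adjoint in $L^2(\pi)$, and Eq.~\eqref{eq:green} reads $AS+SA=2(\one\pi^{\mathrm T}-\Omega)$. As $I-R^2=(2I-A)A$,
\[
\alpha=-\tfrac12\tr[(2I-A)(AS+SA)]=\sum_j\omega_j(1+w_j)-2 .
\]
Next, $Q=I-\Lambda A$, so $\alpha-\beta=\tr[\Lambda Z(2I-A)]$ with $Z=-ASA$. We have $AZ+ZA=2A\Omega A$. The matrices $AZ$ and $ZA$ are adjoint, so $(ZA)_{ii}=(A\Omega A)_{ii}$. Integrating the derivative of $e^{-tA}Ze^{-tA}$, which tends to zero, gives $Z=2\int_0^\infty Ae^{-tA}\Omega Ae^{-tA}dt$. Hence $Z_{ii}=\sum_jK_{ij}\omega_j$, and
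\[
\alpha-\beta=\sum_j\omega_j\sum_i\Lambda_i\,(2K_{ij}-A_{ij}A_{ji}).
\]
Eq.~\eqref{eq:g} follows because $\sum_iK_{ij}=2\int_0^\infty(A^2e^{-2tA})_{jj}\,dt=A_{jj}=1-w_j$.

Reversibility gives $K_{ij}\ge0$. Let $\mu$ be the spectral measure of $A$ at $j$. It is a probability measure on $[0,2]$ with mean $x_0=1-w_j$ and variance $\sum_{i\ne j}A_{ij}A_{ji}\le x_0r_j$. For $\varphi(t)=(Ae^{-tA})_{jj}=\int xe^{-tx}d\mu$, integrating $\varphi^2\ge2\varphi\, x_0e^{-tx_0}-x_0^2e^{-2tx_0}$ gives
\[
K_{jj}\ge\int\frac{4xx_0}{x+x_0}\,d\mu-x_0=x_0-\int\frac{(x-x_0)^2}{x+x_0}\,d\mu\ge x_0-r_j .
\]
Since $\sum_iK_{ij}=x_0$, this proves the last claim.
\end{proof}

When $v=w$, the last term of Eq.~\eqref{eq:g} vanishes, and Theorem~\ref{th:formula} is the remeeting-time formula of Ref.~\cite{allen17}. It also vanishes for common weights $v\equiv w_I$ and $w\equiv w_R$, which do not affect $\nu$ or $\pi$. In that case
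\begin{equation}\label{eq:uniform}
\gamma=\frac{N_e\big[w_I(1+w_R)+(1-w_I)(1-w_R)/k_e\big]-2}{N_e(1+w_R)-2},\qquad
N_e=\sum_j\omega_j,\quad k_e=\frac{N_e}{\sum_j\omega_jr_j}.
\end{equation}
This is the result of Ref.~\cite{wzs}, with the size and the degree replaced by effective values (compare Refs.~\cite{allen19,allen20}).

\subsection{The largest possible effect of passivity}
Individual passivity does move the meeting law. The following lemma bounds the speed of this motion.

\begin{lemma}\label{lem:entropy}
Let a network depend smoothly on a parameter $t$, with $|\dot a_{ij}|\le\eps a_{ij}$ and $|\dot m_i|\le\eps m_i$. For every fixed $f:V\to(0,\infty)$,
\[
\Big|\frac{d}{dt}\log\nu(f)\Big|\le C\eps\sqrt{\Big(1+\log\frac{\tau_{\max}}{\tau_{\min}}\Big)\Big(1+\log\frac{\max f}{\min f}\Big)} .
\]
\end{lemma}

\begin{proof}
Let $h_z$ be the mean value of $f$ at the meeting place, starting from $z$. Then $\nu(f)=M(h)$. For every $\phi$ vanishing on the diagonal, $\cE(\phi,h)=0$ and $\cE(\tau,\phi)=M(\phi)$. Differentiate the first identity with $\phi$ fixed and then set $\phi=\tau$. Since $\dot h$ vanishes on the diagonal,
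\[
M(\dot h)=\cE(\tau,\dot h)=-\sum_{\{z,z'\}}\dot J_{zz'}\nabla\tau\nabla h .
\]
The logarithmic derivatives of $M$ and $J$ are at most $6\eps$ in absolute value. Factor $\nabla\tau$ and $\nabla h$ as differences of squares and apply the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{eq:cs}
\Big|\frac{d}{dt}\nu(f)\Big|\le6\eps\Big(\nu(f)+2\sqrt{I_1I_2}\Big),
\end{equation}
where, with sums over ordered pairs,
\[
I_1=\sum_{z\ne z'}J_{zz'}\tau_z\big(\sqrt{h_{z'}}-\sqrt{h_z}\big)^2,\qquad
I_2=\sum_{z\ne z'}J_{zz'}h_z\big(\sqrt{\tau_{z'}}-\sqrt{\tau_z}\big)^2 .
\]
The function $\Phi(x)=x\log(x/\tau_{\min})$, with $\Phi(0)=0$, satisfies
\begin{equation}\label{eq:bregman}
(\sqrt y-\sqrt x)^2\le\Phi(y)-\Phi(x)-\Phi'(x)(y-x)\qquad(x>0,\ y\ge0).
\end{equation}
Since $\cL_2h=0$ wherever $\tau>0$, Eqs.~\eqref{eq:bregman} and \eqref{eq:green} imply
\[
I_1\le M\big(\tau\,\cL_2\Phi(h)\big)=\nu(\Phi(f))-M(\Phi(h))\le\nu(f)\log\frac{\max f}{\min f}.
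\]
In $I_2$, the diagonal states $z$ contribute at most $\nu(f)$, by Eq.~\eqref{eq:green}. Off the diagonal $\cL_2\tau=-1$, so the other states contribute at most
\[
\sum_{z\text{ off the diagonal}}M_zh_z\big[\cL_2\Phi(\tau)(z)+\Phi'(\tau_z)\big].
\]
The sum of $M_zh_z\cL_2\Phi(\tau)(z)$ over \emph{all} $z$ is $-\cE(\Phi(\tau),h)=0$. Its diagonal terms are nonnegative, because $\Phi(\tau)$ is nonnegative and vanishes there. Its off-diagonal part is therefore at most zero, and $I_2\le\nu(f)\,[2+\log(\tau_{\max}/\tau_{\min})]$. Substitution into Eq.~\eqref{eq:cs} completes the proof.
\end{proof}

\begin{theorem}\label{th:upper}
Let all degrees lie in $[k,\Delta]$, where $k\ge1$, and let $0\le\eps\le1/2$. If $v=0$, $0\le w_i\le\eps$, and $1\le a_{ij}\le1+\eps$ on every edge, then
\begin{equation}\label{eq:upper}
|\gamma-\gamma_0|\le\frac{C\,\Theta}{k},\qquad \Theta=\min\Big\{1,\ \eps\sqrt{\log N\,\log(2\Delta/k)}\Big\}.
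\end{equation}
\end{theorem}

\begin{proof}
Let $N_e=\sum_j\omega_j$ and $\bar\omega=\omega/N_e$. This is the probability measure proportional to $\nu_j/m_j$. Since $\sum_j\omega_j\pi_j=1$, Theorem~\ref{th:formula} gives
\begin{equation}\label{eq:ratio}
\gamma=\frac{\bar\omega(g-2\pi)}{\bar\omega(1+w-2\pi)} .
\end{equation}

We first bound the denominator $\alpha/N_e$ from below. As $2\tau_{ij}\ge1$ for $i\ne j$, Eq.~\eqref{eq:ab} gives $\alpha\ge\sum_l\pi_l(1-\sum_iR_{li}^2)$. If $d_l\ge2$, then $\max_iR_{li}\le2/3$. Every edge has such an endpoint, so these vertices have $\pi$-mass at least $1/3$. Hence $\alpha\ge\max\{1/9,N_e-2\}\ge N_e/19$.

Let a superscript $0$ denote unperturbed values. Then $r_j^0\le1/k$ and $\pi_j^0\le d_j/(d_j+kd_j)<1/k$. We have $\pi_j=(1+O(\eps))\pi_j^0$. Because $1\le\Lambda_i\le1+2\eps$, Theorem~\ref{th:formula} also gives $g_j=(1+O(\eps))r_j^0$. By Eq.~\eqref{eq:ratio}, it remains to show that $\bar\omega$ and $\bar\omega^0$ differ by $O(\Theta)$ in total variation.

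Interpolate with conductances $a_{ij}^t$ and masses $d_i^{1-t}m_i^t$, for $0\le t\le1$. Their logarithmic derivatives are at most $3\eps$. Along this path $\tau_{\min}\ge1/4$, and $\tau_{\max}\le3N^3$ by Eq.~\eqref{eq:tmax}. For $U\subset V$, apply Lemma~\ref{lem:entropy} to $f=(1+\one_U)/d$ and to $f=1/d$. The quotient of the two expectations lies in $[1,2]$, so it changes by $O(\Theta)$. This quotient is one plus the probability of $U$ under the measure proportional to $\nu_j/d_j$. Replacing $d_j$ by $m_j$ changes that probability by $O(\eps)$.
\end{proof}

On a regular graph, $r^0$ and $\pi^0$ are constant. The motion of $\bar\omega$ then plays no role in Eq.~\eqref{eq:ratio}, and the shift is only $O(\eps/k)$. This is why the logarithms cannot be seen on lattices. In general they cannot be removed.

\begin{theorem}\label{th:lower}
Let $N$ be sufficiently large and let $k$ be an integer with $3\le k\le N^{c_0}$. In each case below, there are a connected unweighted graph with at most $N$ vertices and minimum degree $k$, and a profile $0\le w_i\le\eps$, such that $\gamma_0,\gamma>0$ and the conclusion holds for every $v$ with $0\le v_i\le w_i$.
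\begin{itemize}
\item[(a)] Given an integer $\Delta\in[3k,N]$ and $N^{-c_0}\le\eps\le1/2$, the degrees are at most $\Delta$, and $\gamma_0-\gamma\ge c_0\Theta/k$, with $\Theta$ as in Eq.~\eqref{eq:upper}.
\item[(b)] Given $C/\log N\le\eps\le1/2$, we have $1/\gamma_0\le2k$ and $1/\gamma\ge kN^{c_0\eps}$.
\item[(c)] Given fixed $k$, a fixed integer $D>k$ and a fixed $\eta>0$, the degrees are at most $D+1$, and $|\gamma_0-1/k|<\eta$ while $|\gamma-1/D|<\eta$. Here $\eps=C'/\sqrt{\log N}$, and both $C'$ and the lower bound on $N$ depend on $k,D,\eta$.
\end{itemize}
Each statement also holds, on another graph, with $\gamma_0$ and $\gamma$ exchanged. All of this remains true if $v=w=0$ and the perturbation consists instead of edge weights in $[1,1+\eps]$.
\end{theorem}

The proof is given in Section~\ref{sec:extremal}.

\subsection{Which self-loop is stronger}
We can now compare the two effects. Table~\ref{tab} lists the answers for three ways of matching their strengths.

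\begin{table}[ht]
\centering
\caption{Joint effect of the two loops on unweighted graphs with at most $N$ vertices and minimum degree $k$, for large $N$. The middle column holds for all $0<\eps\le1/2$, and the last for a suitable graph and suitable weights.}\label{tab}
\begin{tabular}{lll}
\toprule
Weights & Always $\gamma>\gamma_0$ if & Possibly $\gamma<\gamma_0$ if\\
\midrule
(i) $v_i=w_i=\eps$ & $k\ge3$ & $k=2$\\
(ii) $v_i=\eps$, $w_i\le\eps$ & $k\ge C\log N$ & $3\le k\le c_0\log N$\\
(iii) $v_i=w_i\le\eps$ & (no claim) & $3\le k\le N^{c_0}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}\label{cor}
The statements in Table~\ref{tab} hold.
\end{corollary}

\begin{proof}
(i) We have $N_e>2$, and $k_e\ge k$ because $r_j\le1/k$. By Eq.~\eqref{eq:uniform}, $\gamma-\gamma_0$ has the sign of
\[
N_e(k_e-3)+4+\eps(k_e+1)(N_e-2).
\]
This is positive for $k\ge3$, and negative for small $\eps$ on a cycle of length at least five. (For sparse regular graphs, see Ref.~\cite{zeng}.)

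(ii) Let $\gamma'$ be the value for the same $w$ and $v=0$. Since $Q=\eps I+(1-\eps)P$, Eq.~\eqref{eq:ab} gives $\gamma=\eps+(1-\eps)\gamma'$. Therefore
\begin{equation}\label{eq:conflict}
\gamma-\gamma_0=\eps(1-\gamma_0)-(1-\eps)(\gamma_0-\gamma').
\end{equation}
Eq.~\eqref{eq:uniform} gives $\gamma_0\le1/k$, and Theorem~\ref{th:upper} gives $\gamma_0-\gamma'=O(\eps\log N/k)$. So Eq.~\eqref{eq:conflict} is positive when $k\ge C\log N$. Conversely, Theorem~\ref{th:lower}(a) with $\Delta=N$ and $\eps=1/\log N$ makes the subtracted term at least a constant multiple of $1/k$, while the first term is at most $1/\log N$.

(iii) Take $v=w$ in Theorem~\ref{th:lower}(a).
\end{proof}

\section{Extremal networks}\label{sec:extremal}
To prove Theorem~\ref{th:lower}, we need a meeting law that reacts strongly to small changes of the masses. We first construct one on a weighted tree, where meetings count only at the leaves. We then transfer it to an unweighted graph.

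\subsection{Steering two walkers on a tree}
Fix a constant $B\ge48$. Consider the binary tree of depth $L+1$, whose vertices at depth $j$ are the words $x\in\{\pm1\}^j$. The edge from such a vertex to its parent has conductance $B^{5j}$. For $\theta\in[-1,1]^L$, define
\begin{equation}\label{eq:mass}
m_x(\theta)=B^{-3j+\theta_jx_j}\qquad(1\le j\le L).
\end{equation}
The root has mass $1$ and the leaves have mass $B^{-3L-3}$. Two independent stationary walkers are \emph{stopped} when they first occupy the same leaf $X=(X_1,\dots,X_{L+1})$. For any mass vector $m$, let $\hat\nu_m$ be the law of $X$.

\begin{lemma}\label{lem:turn}
If $|\theta_j|=1$, then $\hat\nu_{m(\theta)}(X_j\ne\theta_j)\le33/B$, whatever the other coordinates of $\theta$ are.
\end{lemma}

\begin{proof}
Let $T_x$ be the subtree rooted at $x$. A child has at most $1/B$ of its parent's mass, so $m(T_x)\le(1+4/B)m_x\le2m_x$. Call a state of $T_x^2=T_x\times T_x$ an \emph{entrance} if one of the walkers is at $x$. We claim that, from any entrance, the pair leaves $T_x^2$ before being stopped with probability at most $24/B\le1/2$. This is trivial for a leaf, and we proceed by induction towards the root.

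Let $x$ have children $y,y'$ with $m_y\ge m_{y'}$, joined to it by conductance $a$. Then $B^{-4}\le m_y/m_x\le B^{-1}$, and a walker leaves $x$ at rate at most $3a/m_x$. The mean passage time from a vertex $z$ to its parent is $m(T_z)$ divided by the conductance between them. Summing along a path, the mean time to reach $x$ from anywhere in $T_x$ is at most $4m_y/a$. From an entrance, the pair therefore reaches $(x,x)$ before the walker at $x$ moves, except with probability at most $12/B$.

Now split the unstopped motion into excursions from $(x,x)$. Up to a common factor, the pair chain has conductance $a_em_z$ for moving one walker along the edge $e$ while the other is at $z$. The total conductance at $(x,x)$ is at least $4am_x$. The mean number of passages along a directed edge in one excursion is its conductance divided by this total. Hence an excursion leaves $T_x^2$ with probability at most $2aB^{-5}m(T_x)/(4am_x)\le B^{-5}$. Likewise, it enters $T_{y'}^2$ with probability at most $m_{y'}/m_x$.

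On the other hand, the first jump of an excursion takes a walker to $y$ with probability at least $1/3$. That walker stays in $T_y$ for at least an exponential time of rate $a/m_y$. The other walker makes its first jump within this time, and makes it to $y$, with probability at least
\[
\frac{a/m_x}{3a/m_x+a/m_y}\ge\frac{m_y}{2m_x}.
\]
The pair is then at an entrance of $T_y^2$, and by induction it is stopped before leaving $T_y^2$ with probability at least $1/2$. So the mean number of excursions begun before stopping is at most $12m_x/m_y\le12B^4$. From $(x,x)$, the probability of leaving $T_x^2$ before stopping is thus at most $12/B$, which proves the claim. The probability of entering $T_{y'}^2$ before stopping is at most $12m_{y'}/m_y$.

Finally, both walkers start at the root except with probability at most $8/B$. In that case, the first state in any $T_x^2$ with $x$ at depth $j-1$ is an entrance, and it is reached before stopping. The heavier child of $x$ has last letter $\theta_j$, and $m_{y'}/m_y=B^{-2}$. The total failure probability is at most $8/B+24/B+12/B^2\le33/B$.
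\end{proof}

\subsection{Accumulating small biases}
Lemma~\ref{lem:turn} shows that a large change of mass controls one turn. We deduce that small changes at all levels control a majority of the turns. The argument needs no independence between the turns.

\begin{lemma}\label{lem:switch}
For each $\eta\in(0,1/2]$ there are constants $B\ge48$ and $C_\eta\ge4$ with the following property. If $1\le\lambda\le L/C_\eta$, there are a set $U$ of leaves and mass vectors $m^-\le m\le m^+$, equal on the leaves and with entries in $[B^{-3L-3},B]$, such that
\[
\max_x\log\frac{m^+_x}{m^-_x}\le C_\eta\sqrt{\lambda/L},\qquad \hat\nu_m(U)\ge1-\eta,\qquad \hat\nu_{m^\pm}(U)\le\eta e^{-\lambda}.
\]
\end{lemma}

\begin{proof}
Let $q=\lfloor\sqrt{L/(C_1\lambda)}\rfloor$, where $C_1$ is chosen below. We take $C_\eta\ge C_1$, so $q\ge1$. Independently for $1\le j\le L$, choose $\theta_j$ uniformly from the $q$ points $-1+1/q,\,-1+3/q,\dots,1-1/q$, and choose a fair sign $\zeta_j$. Put
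\[
\theta'=\theta+\zeta/q,\qquad m=m(\theta'),\qquad U=\Big\{x:\ \sum_{j\le L}\zeta_jx_j\ge\frac{L}{2q}\Big\}.
\]
Obtain $m^\pm$ from $m(\theta)$ by multiplying the masses of all internal vertices by $B^{\pm1/q}$. Then $m^-\le m\le m^+$ and $m^+/m^-\le B^{2/q}$. The vectors $m^\pm$ do not depend on $\zeta$, so Hoeffding's inequality gives
\begin{equation}\label{eq:null}
\mathbb E\,\hat\nu_{m^\pm}(U)\le e^{-L/(8q^2)}\le e^{-C_1\lambda/8}.
\end{equation}

Next sample $X$ from $\hat\nu_m$. Let $\mathcal X=\{j:|\theta'_j|=1\}$, which contains each index independently with probability $1/q$. On $\mathcal X$ we have $\zeta_j=\theta'_j$. Given $\theta'$ and $X$, the other $\zeta_j$ are independent fair signs. Write
\[
\sum_{j\le L}\zeta_jX_j=\Xi-2W,\qquad \Xi=|\mathcal X|+\sum_{j\le L,\ j\notin\mathcal X}\zeta_jX_j,
\]
where $W$ counts the indices $j\in\mathcal X$ with $X_j\ne\theta'_j$. The variable $\Xi$ has mean $L/q$ and variance at most $2L$, and $\mathbb EW\le33L/(Bq)$ by Lemma~\ref{lem:turn}. If $X\notin U$, then $\Xi<3L/(4q)$ or $W\ge L/(8q)$. Hence
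\begin{equation}\label{eq:alt}
\mathbb E\,[1-\hat\nu_m(U)]\le\frac{32q^2}{L}+\frac{264}{B}\le\frac{32}{C_1}+\frac{264}{B}.
\end{equation}
By Markov's inequality, for some $(\theta,\zeta)$ all three quantities in Eqs.~\eqref{eq:null} and \eqref{eq:alt} are at most four times their stated bounds. Choose $B$ and $C_1$ large in terms of $\eta$, and then $C_\eta$.
\end{proof}

\subsection{From the meeting law to the threshold}
We replace the leaves in $U$ by communities of degree $k$, and the other leaves by communities of degree $D>k$. If the walkers meet in the first kind with probability $p$, Theorem~\ref{th:formula} suggests that $\gamma$ is close to
\begin{equation}
\Gamma(p)=\frac{p/k^2+(1-p)/D^2}{p/k+(1-p)/D}.
\end{equation}
The following lemma, proved in Appendix~\ref{app}, makes this precise.

\begin{lemma}\label{lem:real}
Fix $B$. There is $C_2=C_2(B)$ such that the following holds for large $L$. Let $m\le m'\le(1+\eps)m$ be mass vectors with entries in $[B^{-3L-3},B]$ that agree on the leaves, where $\eps\le1/4$. Let $U$ be a set of leaves, and let $3\le k<D\le e^L$ be integers. Then there are a connected unweighted graph with at most $e^{C_2L}$ vertices, minimum degree $k$ and maximum degree at most $D+1$, and a profile $0\le w_i\le\eps$, such that
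\[
\gamma_0=\big(1+O(e^{-L})\big)\,\Gamma(\hat\nu_m(U)),\qquad
\gamma=\big(1+O(\eps+e^{-L})\big)\,\Gamma(\hat\nu_{m'}(U))
\]
for all $0\le v\le w$. The same holds with $v=w=0$ and suitable edge weights in $[1,1+\eps]$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Once $B$ is fixed, take $L=\lfloor(\log N)/C_2\rfloor$. For (c), use Lemma~\ref{lem:switch} with $\lambda=1$ and a sufficiently small $\eta$. Apply Lemma~\ref{lem:real} to the pair $(m,m^+)$, or to $(m^-,m)$ for the opposite direction, and note that $\Gamma(1)=1/k$ and $\Gamma(0)=1/D$.

For (a) and (b), use Lemma~\ref{lem:switch} with $\eta=1/2$, and take $c_0$ so small that $N^{c_0}\le e^{L/2}$. Along the path $m^{1-t}(m^+)^t$, $0\le t\le1$, the log-odds $y=\log[p/(1-p)]$ of $p=\hat\nu(U)$ move continuously from at least $0$ to at most $-\lambda$. Given $0<\xi\le\lambda$, record the first times at which $y$ equals $0,-\xi,\dots,-\lfloor\lambda/\xi\rfloor\xi$. Two consecutive times differ by at most $2\xi/\lambda$. This gives two ordered mass vectors whose log-odds are $y_0$ and $y_0-\xi$, both in $[-\lambda,0]$, and whose ratio is at most
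\begin{equation}\label{eq:step}
1+\eps':=\exp\big(2C_{1/2}\,\xi/\sqrt{\lambda L}\big).
\end{equation}
The path from $m$ to $m^-$ gives such a pair in the opposite order, and this yields the statements with $\gamma_0$ and $\gamma$ exchanged. We apply Lemma~\ref{lem:real} to the pair, using
\begin{equation}\label{eq:logistic}
k\,\Gamma=\frac kD+\Big(1-\frac kD\Big)\frac1{1+e^{-y}k/D}.
\end{equation}
In both cases below, $D\le2ke^\lambda\le e^L$, and $c_1$ is a small absolute constant.

(a) Take $\lambda=\min\{\log(\Delta/k),L/C_{1/2}\}$. This is at least $1$ and is comparable to $\log(2\Delta/k)$. Take $\xi=c_1\min\{1,\eps\sqrt{\lambda L}\}$, which is comparable to $\Theta$. Then $\eps'\le\eps/2$ and $\eps'=O(\xi/\sqrt L)$. Let $D$ be the integer in $[2k,\Delta-1]$ closest to $ke^{-y_0}$, so that $1/2\le e^{-y_0}k/D\le2$. By Eq.~\eqref{eq:logistic}, the two values of $k\Gamma$ differ by at least a constant multiple of $\xi$. The errors in $k\gamma_0$ and $k\gamma$ are $O(\xi/\sqrt L+e^{-L})$. They are $o(\xi)$, because $\xi\ge c_1e^{-L/2}$.

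(b) Take $\lambda=L/C_{1/2}$ and $\xi=c_1\eps L$. For small $c_1$ we have $\xi\le\lambda$ and $\eps'\le\eps/2$, and the relative errors in Lemma~\ref{lem:real} are at most $1/4$. The assumption $\eps\ge C/\log N$ ensures $\xi\ge10$. With $D=\lceil ke^{-y_0+\xi/2}\rceil$, Eq.~\eqref{eq:logistic} gives $k\Gamma\ge1-e^{-\xi/2}$ at $y_0$, and $k\Gamma\le3e^{-\xi/2}$ at $y_0-\xi$. Hence $k\gamma_0\ge1/2$ and $0<k\gamma\le e^{-\xi/4}\le N^{-c_0\eps}$.
\end{proof}

\section{Extension to alternative games}
Consider a two-player game with reward $\mathbb R$, sucker's payoff $\mathbb S$, temptation $\mathbb T$ and punishment $\mathbb P$, with payoffs averaged through $Q$. Let $\rho_C$ and $\rho_D$ be the fixation probabilities of a single uniformly placed cooperator and defector. We follow the argument of the structure coefficient theorem~\cite{tarnita}. The first-order term of $\rho_C-\rho_D$ is linear in the payoffs and changes sign when the strategies exchange names. It is therefore a combination of $\mathbb R-\mathbb P$ and $\mathbb S-\mathbb T$. Eq.~\eqref{eq:rho} with $N_C=1$ and $N_C=N-1$ determines both coefficients:
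\begin{equation}
\rho_C-\rho_D=\frac{\alpha\delta}{2N}\Big[(1+\gamma)(\mathbb R-\mathbb P)+(1-\gamma)(\mathbb S-\mathbb T)\Big]+O(\delta^2).
\end{equation}
In Theorem~\ref{th:lower}(c) with $k=3$ and large $D$, the structure coefficient $\sigma=(1+\gamma)/(1-\gamma)$ moves between values arbitrarily close to $2$ and to $1$. This proves the following.

\begin{corollary}
Fix a game with $\mathbb R>\mathbb P$ and $1<(\mathbb T-\mathbb S)/(\mathbb R-\mathbb P)<2$. For all large $N$ there is an unweighted graph with at most $N$ vertices, and degrees bounded in terms of the game, on which $\rho_C>\rho_D$ under weak selection, while suitable loops $v_i=w_i=O(1/\sqrt{\log N})$ give $\rho_C<\rho_D$. The opposite reversal also occurs. Either reversal can also be caused by passivity alone, or by edge-weight errors of the same order alone.
\end{corollary}

In the parametrizations of Ref.~\cite{wzs}, this covers the weak prisoner's dilemma for all temptations $1<b_{\rm PD}<2$, and the stag-hunt and snowdrift games for $1/2<r<1$.

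\section{Conclusion}
The two self-loops act in different ways. Uniform self-interaction improves the critical cost-to-benefit ratio linearly on every graph. Individual passivity also selects the part of the network in which lineages meet, and the degrees in that part set the threshold. Small biases can accumulate over a number of scales of order $\log N$, and Theorem~\ref{th:upper} shows that no stronger amplification is possible.

The conclusion of Ref.~\cite{wzs} therefore extends to every graph of minimum degree three as long as all agents share the same weights. Against individual passivity, a guarantee for uniform self-interaction requires a minimum degree of order $\log N$. Passivity alone can also promote cooperation, in contrast to its uniform version on lattices. For the classic loopless model, relative errors $o(1/\log N)$ in the edge weights of an unweighted graph change the critical cost-to-benefit ratio by $o(1)$, whereas errors $C/\log N$ can change it by a constant.

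Our lower bounds concern constructed graphs and deliberately placed perturbations, and all results take the weak-selection limit at a fixed population size. It remains open how large the amplification is on empirical networks, for independent random passivities, and at a fixed positive selection strength.

\appendix
\section{Realization by an unweighted graph}\label{app}
We prove Lemma~\ref{lem:real}. Constants in $e^{O(L)}$ may depend on $B$.

\subsection{Preventing meetings at internal vertices}
Replace each internal vertex of the tree by $n_1$ copies, which share its mass equally. Each leaf has a single copy. Replace each edge by the complete bipartite graph between the copies of its endpoints, sharing its conductance equally. Call the resulting network $H$. Its walk projects to the walk on the tree, and the copy is chosen uniformly and independently at the start and at each jump. Hence the walkers meet at an internal copy before stopping with probability at most $(1+\mathbb E[\text{number of jumps before stopping}])/n_1$.

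The pair chain on the tree has $e^{O(L)}$ states and conductances between $e^{-O(L)}$ and $e^{O(L)}$. By the commute time identity, the mean number of jumps is $e^{O(L)}$. We can thus choose $n_1=e^{O(L)}$ so that the meeting law $\nu^H$ is within $e^{-4L}$ of $\hat\nu$ in total variation, for both $m$ and $m'$. From now on, $x,y$ denote vertices of $H$, and $a_{xy}$, $m_x$, $m'_x$ denote its conductances and masses.

\subsection{Constructing the graph}
Let $\ell$ be a large integer and $n=\ell^3$. The notation $O^*$ hides factors $e^{O(L)}$ that do not depend on $\ell$, and fixed powers of $\log\ell$. Put $d_x=k$ for $x\in U$ and $d_x=D$ otherwise.

Replace $x$ by a \emph{module} $V_x$, which is a $d_x$-regular graph with $2\lceil nm_x/(2d_x)\rceil$ vertices and diameter $O(\log n)$. To obtain one, start from a cubic graph of logarithmic diameter, which exists for every large even order~\cite{bollobas}. Then add perfect matchings from the complement, which is Hamiltonian by Dirac's theorem as long as the degree is less than half the order.

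For each edge $xy$ of $H$, join a vertex of $V_x$ to a vertex of $V_y$ by a path with $\lceil\ell/a_{xy}\rceil$ edges. The endpoints of these paths are called \emph{ports} and are all distinct. Attach $k$ new vertices to each inner vertex of each path, forming a clique of size $k+1$ with it. The resulting graph $G$ has $O^*(n)$ vertices, diameter $O^*(\ell)$, minimum degree $k$, and maximum degree at most $D+1$.

Let $\varrho_x=m'_x/m_x\in[1,1+\eps]$. The perturbation either sets $w_i=1-1/\varrho_x$ on $V_x$, or gives weight $\varrho_x$ to the edges inside $V_x$. Nothing else is changed. In particular, the modules of the leaves are untouched. The mass of $V_x$ is $nm_x+O^*(1)$ before the perturbation and $nm'_x+O^*(1)$ after it. The next argument applies to both situations, with the corresponding masses on $H$.

\subsection{Comparing the meeting laws}
On $G$ we have $\pi_i=O^*(1/n)$, and $\tau_{\max}=O^*(n\ell)$ by Eq.~\eqref{eq:tmax}. Eq.~\eqref{eq:green} gives $\nu^G_i\le\pi_i^2(1+2\tau_{\max})=O^*(\ell/n)$. Call a vertex \emph{exceptional} if it is outside the modules, is a port, or is adjacent to a port. There are $O^*(\ell)$ such vertices, so their total $\nu^G$-measure is $O^*(1/\ell)$. We show that, for each vertex $x_0$ of $H$,
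\begin{equation}\label{eq:compare}
\nu^G(V_{x_0})=\nu^H(x_0)+O^*(\ell^{-1/2}).
\end{equation}

For a function $f$ on $H$, let $\bar f$ equal $f(x)$ on $V_x$ and zero outside the modules. When $|f|\le1$, we correct this lift as follows. Put $\iota_{xy}=a_{xy}(f(y)-f(x))/\ell$, and on $V_x$ solve
\[
\sum_{j\in V_x}a_{ij}(\chi_j-\chi_i)=\frac{m_i}{m(V_x)}\sum_y\iota_{xy}-\sum_y\iota_{xy}\,\one\{i\text{ is the port towards }y\}.
\]
The right side sums to zero and has absolute sum $O^*(1/\ell)$. A unit current inside a module creates potential differences of at most its diameter. So there is a solution with $\chi=O^*(1/\ell)$. Let $\tilde f$ equal $f(x)+\chi$ on $V_x$, be linear along the paths, and be constant on each attached clique. Its slope on the path from $V_x$ to $V_y$ is $\iota_{xy}+O^*(\ell^{-2})$. Thus $\cL^G\tilde f$ vanishes outside the modules. On $V_x$ it equals $\sum_y\iota_{xy}/m(V_x)$, with an additional $O^*(\ell^{-2})$ at the ports. Consequently,
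\begin{equation}\label{eq:lift}
\|\tilde f-\bar f\|_{L^1(\pi)}+\big\|n\ell\,\cL^G\tilde f-\overline{\cL^Hf}\big\|_{L^1(\pi)}=O^*(1/\ell).
\end{equation}

Let $h(x,y)$ be the probability that walkers on $H$ started at $x,y$ first meet at $x_0$. Define $\tilde h=\sum_{x,y}h(x,y)\,\tilde\one_x\otimes\tilde\one_y$. Taking tensor products in Eq.~\eqref{eq:lift} gives the same estimate in $L^1(M)$ for $\tilde h$ and the pair generators. Therefore $M(\tilde h)=\nu^H(x_0)+O^*(1/\ell)$. Also, $\tilde h(i,i)=h(x,x)+O^*(1/\ell)$ on $V_x$, and $\tilde h=O^*(1)$ everywhere, so $\nu^G(\tilde h)=\nu^G(V_{x_0})+O^*(1/\ell)$. The function $\cL^H_2h$ is $O^*(1)$ and vanishes off the diagonal. Eq.~\eqref{eq:green} with $\phi=\tilde h$ now yields
\begin{equation}\label{eq:almost}
|\nu^G(V_{x_0})-\nu^H(x_0)|\le O^*(1/\ell)+O^*\Big(\frac1{n\ell}\Big)\sum_xM\big(\tau\,\one_{V_x\times V_x}\big).
\end{equation}

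To bound the last sum, regard $V_x$ as a network by itself, with the same masses and internal conductances. Its largest meeting time is $O^*(n)$ by Eq.~\eqref{eq:tmax}. For its pair chain killed on the diagonal, the inverse of the smallest Dirichlet eigenvalue is at most this time, since the spectral radius of the Green matrix is at most its largest row sum. The function $\tau$ vanishes on the diagonal, and deleting edges only decreases the Dirichlet form. Hence
\[
M\big(\tau^2\,\one_{V_x\times V_x}\big)\le O^*(n)\,\cE(\tau,\tau)=O^*(n)\,M(\tau)=O^*(n^2\ell).
\]
By the Cauchy--Schwarz inequality, the sum in Eq.~\eqref{eq:almost} is $O^*(n\sqrt\ell)$. This proves Eq.~\eqref{eq:compare}.

\subsection{Evaluating the threshold}
Choose $\ell=\lceil e^{C_3L}\rceil$ with a sufficiently large constant $C_3$. Then $G$ has $e^{O(L)}$ vertices and $1/m(V)\le e^{-4L}$. Up to errors $O(e^{-4L})$, the meeting takes place at a non-exceptional vertex of a leaf module, and that leaf belongs to $U$ with probability $\hat\nu(U)$.

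At such a vertex $j\in V_x$, we have $m_j=d_x$ and $r_j=1/d_x$, and neither $j$ nor its neighbors carry loops. Since $0\le v\le w$, all $\Lambda_i$ lie in $[1,1+\eps]$. Theorem~\ref{th:formula} gives $(1-2\eps)/d_x\le g_j\le1/d_x$, and $g_j=1/d_x$ before the perturbation. At all other vertices, $g_j=O(1)$ and $m_j\ge1$. Finally,
\[
\gamma=\frac{\sum_j\nu^G_jg_j/m_j-2/m(V)}{\sum_j\nu^G_j(1+w_j)/m_j-2/m(V)} .
\]
The main terms are the numerator and the denominator of $\Gamma(\hat\nu(U))$, the former up to a factor in $[1-2\eps,1]$ after the perturbation. Both are at least $e^{-2L}/2$, while the remaining terms are $O(e^{-4L})$. This proves Lemma~\ref{lem:real}.\qed

\end{document}
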